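# A Randomized Algorithm for Convex QSDP with O(log(1/ε)) Iterations, Each at Nearly the Worst-Case Cost of One Conjugate Gradient Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie and Yuan solve a convex quadratic semi-definite program (QSDP) of order $n$ in $O(\sqrt n\log(1/\varepsilon))$ iterations, each with up to $n(n+1)/2$ conjugate gradient steps. We remove the factor $\sqrt n$, while the cost bound for an iteration grows only by logarithmic factors. We assume independent constraints, a strictly feasible primal–dual starting point and exact real arithmetic. Our randomized algorithm takes $\log_2(1/\varepsilon)$ iterations, plus a term logarithmic in the gap and condition number of the starting point. An iteration costs $\widetilde O(n^2\tau+n^{2+\omega})$ operations in expectation, where $\tau$ is the cost of applying the quadratic and constraint operators and $\omega>2$ is an exponent of matrix multiplication. For data with $\tau=O(n^\omega)$, this is polynomially below the cost $n^{2\omega}$ of one dense factorization of order $n^2$. It also improves the known bounds for sparse linear SDP with $\Theta(n^2)$ constraints.

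**Keywords:** semi-definite programming, quadratic term, central path, potential function, Dikin-type step, block Krylov method

**AMS subject classification:** 90C22, 90C51, 65K05

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n\ge2$. Write $\langle A,B\rangle=\mathrm{Tr}(A^{\rm T}B)$, and let $\|\cdot\|$ be the Frobenius norm. Semi-definite programming (SDP) with a quadratic objective is the problem

$$\text{(QSDP)}\qquad \min\ q(X)=\langle C,X\rangle+\tfrac12\langle\varphi(X),X\rangle\quad\text{s.t.}\quad \mathcal AX=b,\ \ X\succeq0, \tag{1.1}$$

where $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ and $\varphi:\mathcal S^n\to\mathcal S^n$ is linear. A triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$ and

$$\mathcal AX=b,\qquad S=C+\varphi(X)-\mathcal A^*y. \tag{1.2}$$

Its duality gap is $\langle X,S\rangle$.

**Assumption 1.** The operator $\varphi$ is self-adjoint and positive semidefinite, and $A_1,\dots,A_m$ are linearly independent.

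**Assumption 2.** A strictly feasible triple $(\hat X,\hat y,\hat S)$ is given. We put $\mathcal K=\lambda_{\max}(\hat X\hat S)/\lambda_{\min}(\hat X\hat S)$.

Exact real arithmetic operations, comparisons, square roots and uniform random numbers have unit cost. We fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ by [2], and any $\omega>9/4$ by the preprint [15]. The symbol $\widetilde O$ hides powers of $\log n$ only.

Let $\tau$ be the cost of one evaluation of each of $\varphi$, $\mathcal A$ and $\mathcal A^*$. Often $\tau=O(n^\omega)$. This holds if the $A_i$ have $O(n^\omega)$ nonzero entries in total, and $\varphi$ is either an entrywise weighting or a sum $\sum_{i=1}^lH_i^1XH_i^2$ with bounded $l$.

Nie and Yuan [14, theorem 11] proved that a combination of Dikin-type and Newton steps reaches gap $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations. The same order holds for monotone semi-definite complementarity problems [11]. They find each direction in at most $n(n+1)/2$ conjugate gradient steps [14, theorem 14]. Apart from projections, the resulting bound is $O(n^{5/2}(\tau+n^\omega)\log(1/\varepsilon))$ operations. Toh [18] later developed preconditioned iterative solvers for QSDP.

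More is known when $\varphi=0$; we omit logarithms and arbitrarily small exponents in this paragraph. Jiang et al. [9] obtained $\sqrt n(mn^2+m^\omega+n^\omega)$ operations, and Huang et al. [8] obtained $\sqrt n(m^2+n^4)+m^\omega+n^{2\omega}$. Song and Zhang reduced the iteration count to $\sqrt m$ [16] and improved the running time over a wide range of $m$ [17]. For $m=\Theta(n^2)$ the best of these bounds is $n^{9/2}$, even with [15], and we know of no better published bound for sparse data. For linear programming, Jiang, Kyng and Zöcklein [10] use logarithmically many iterations, each with one explicit matrix inverse. The corresponding dense inverse for (1.1) costs $n^{2\omega}$ operations.

Under assumptions 1 and 2, and for $0<\varepsilon\le\langle\hat X,\hat S\rangle$, we give a randomized algorithm that reaches gap $\varepsilon$ in at most

$$L=\log_2\frac{\langle\hat X,\hat S\rangle}{\varepsilon}+2\log_2\mathcal K+6 \tag{1.3}$$

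iterations, with expected total cost

$$\widetilde O\big(n^2(\tau+n^\omega)L\big). \tag{1.4}$$

Up to logarithms, this improves the bound of [14] by $\sqrt n$ for every $\tau$. If $\tau=O(n^\omega)$, the exponent of $n$ is $2+\omega$ for all $m$. With [15] it is arbitrarily close to $17/4$, against $9/2$ above.

An iteration here uses one scaling matrix and many solves with the associated Newton matrix, all of which are charged in (1.4). For linear SDP with dense data or few constraints, the earlier bounds can be smaller. We store much more than the conjugate gradient method does, and we make no claim about rounding errors or bit complexity.

The closest method is that of [10], which recenters after a long step by coordinate mirror descent on a nonexpansive fixed-point equation. We use this scheme with two new ingredients. A matrix Cayley transform makes a coordinate step cost $O(n^2)$ operations. A delayed residual, kept up to date only on a small subspace, removes the need for the explicit inverse. The remaining solves use the block Krylov representation of Eberly et al. [5]; such representations were applied to regression in [6]. Our sampler follows [3,17].

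Section 2 parametrizes the central path equation and introduces two deviation measures. Section 3 analyses the elementary steps, and section 4 assembles them into a centering procedure. Section 5 contains the algorithm and the main theorem. Section 6 treats the linear systems.

## 2. The central path and two measures of deviation

Any two solutions of (1.2), definite or not, satisfy

$$\langle X-X',S-S'\rangle=\langle X-X',\varphi(X-X')\rangle\ge0. \tag{2.1}$$

On $\mathcal AX=b$, convexity gives $q(X)\ge q(\hat X)+\langle\hat S,X-\hat X\rangle$. Hence, for $\mu>0$, the function $q(X)-\mu\log\det X$ has compact level sets there. Its minimizer gives a strictly feasible triple with $XS=\mu I$, the *central point* for $\mu$.

Fix $\mu$ and a nonsingular matrix $F$. Replace $X,y,S$ by $F^{-1}XF^{-\rm T}$, $y/\mu$ and $F^{\rm T}SF/\mu$. Then (1.2) becomes

$$\bar{\mathcal A}X=b,\qquad S=\bar C+\bar\varphi(X)-\bar{\mathcal A}^*y, \tag{2.2}$$

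with $\bar{\mathcal A}X=\mathcal A(FXF^{\rm T})$, $\bar C=F^{\rm T}CF/\mu$ and $\bar\varphi(X)=F^{\rm T}\varphi(FXF^{\rm T})F/\mu$. We use these variables until the end of section 4. The central point $(X_*,S_*)$ now satisfies $S_*=X_*^{-1}$.

For $U\in\mathcal S^n$, adding the equation $X+S=U$ to (2.2) gives the Newton-type system

$$\mathcal N\begin{pmatrix}X\\y\end{pmatrix}=\begin{pmatrix}U-\bar C\\-b\end{pmatrix},\qquad \mathcal N=\begin{pmatrix}I+\bar\varphi&-\bar{\mathcal A}^*\\-\bar{\mathcal A}&0\end{pmatrix}. \tag{2.3}$$

The operator $\mathcal N$ is self-adjoint. It is nonsingular because $I+\bar\varphi$ is positive definite and $\bar{\mathcal A}^*$ is injective. Let $\Gamma(U)=X-S$ for the solution of (2.3). This affine map is Minty's parametrization [13] of (2.2). By (2.1),

$$\|\Gamma(U)-\Gamma(U')\|\le\|U-U'\|. \tag{2.4}$$

We parametrize the equation $XS=I$ separately. For $-I\prec Y\prec I$ put

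$$X=2(I-Y)^{-1}-I,\quad S=2(I+Y)^{-1}-I,\quad V=X+S,\quad Z=X-S. \tag{2.5}$$

Then $S=X^{-1}\succ0$, $V\succeq2I$ and $\|Z\|\le\|V\|\le\mathrm{Tr}\,V$. The central point corresponds to $Y_*=(X_*-I)(X_*+I)^{-1}$, and $Z_*=\Gamma(V_*)$. Through section 4 we suppose that

$$\mathrm{Tr}\,V_*\le\rho:=10n. \tag{2.6}$$

Lemma 15 will verify this in every iteration.

The convex function $f(Y)=-2\log\det(I-Y)-2\log\det(I+Y)$ has gradient $Z$. Our two measures are

$$\Psi(Y)=f(Y)-f(Y_*)-\langle Z_*,Y-Y_*\rangle,\qquad \delta(Y)=-\langle X-X_*,S-S_*\rangle. \tag{2.7}$$

The algorithm never evaluates them. Note that $\delta(0)=\mathrm{Tr}\,V_*-2n\le\rho$, and that

$$\|Z-Z_*\|^2=\|V-V_*\|^2+4\delta(Y). \tag{2.8}$$

**Lemma 3.** We have $0\le\Psi(Y)\le2\delta(Y)$. Moreover, both $\Delta=X-X_*$ and $\Delta=S-S_*$ satisfy

$$\mathrm{Tr}(\Delta^2V^{-1})\le\rho\,\delta(Y). \tag{2.9}$$

*Proof.* Convexity gives $0\le\Psi(Y)\le\langle Z-Z_*,Y-Y_*\rangle$. Let $(x_i,u_i)$ and $(x'_j,v_j)$ be orthonormal eigensystems of $X$ and $X_*$. For any scalar function $g$,

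$$u_i^{\rm T}\big(g(X)-g(X_*)\big)v_j=\big(g(x_i)-g(x'_j)\big)\,u_i^{\rm T}v_j .$$

Apply this to $x$, $1/x$, $x-1/x$ and $(x-1)/(x+1)$. With $c_{ij}=(u_i^{\rm T}v_j)^2(x_i-x'_j)^2/(x_ix'_j)$, we obtain

$$\delta(Y)=\sum_{i,j}c_{ij},\qquad \langle Z-Z_*,Y-Y_*\rangle=\sum_{i,j}\frac{2(1+x_ix'_j)}{(1+x_i)(1+x'_j)}\,c_{ij}\le2\delta(Y).$$

For $\Delta=X-X_*$ we have $S_*-S=S_*\Delta S$, so $\delta(Y)=\mathrm{Tr}(\Delta S_*\Delta S)$. Now (2.9) follows from $S_*\succeq I/\rho$ and $S\succeq V^{-1}$. The other case is symmetric. □

The next lemma supplies a stopping test that can be checked.

**Lemma 4.** Let $R^\circ=Z-\Gamma(V)$. The pair $X^+=X-R^\circ/2$, $S^+=S+R^\circ/2$ satisfies (2.2), with $y$ given by (2.3) for $U=V$. If

$$\|R^\circ\|\,\mathrm{Tr}\,V\le1, \tag{2.10}$$

then $X^+\succeq X/2$, $S^+\succeq S/2$ and $\langle X^+,S^+\rangle\le2n$. Condition (2.10) holds whenever $\mathrm{Tr}\,V\le4\rho$ and $\delta(Y)\le1/(512\rho^4)$.

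*Proof.* The pair has sum $V$ and difference $\Gamma(V)$, which proves the first claim. Since $S=X^{-1}$, both $X$ and $S$ dominate $I/\mathrm{Tr}\,V$. Thus (2.10) gives the two matrix inequalities, and also

$$\langle X^+,S^+\rangle\le n+\tfrac12\langle R^\circ,Z\rangle\le n+\tfrac12.$$

Finally, if $\mathrm{Tr}\,V\le4\rho$, then (2.4) and (2.9) give

$$\|R^\circ\|^2\le2\|Z-Z_*\|^2+2\|V-V_*\|^2=4\|X-X_*\|^2+4\|S-S_*\|^2\le32\rho^2\delta(Y).\qquad\square$$

## 3. Dikin-type steps with a delayed residual

For $H\in\mathcal S^n$ define $\|H\|_Y^2=\mathrm{Tr}(VHVH)$. Our steps are short in this norm, which keeps them in the Dikin ellipsoid of $f$.

**Lemma 5.** If $\|H\|_Y\le1/2$, then $-I\prec Y+H\prec I$ and

$$\Psi(Y+H)\le\Psi(Y)+\langle Z-Z_*,H\rangle+2\|H\|_Y^2. \tag{3.1}$$

*Proof.* Put $H_\pm=(I\pm Y)^{-1/2}H(I\pm Y)^{-1/2}$. The positive definite matrices $(I\pm Y)^{-1}$ have sum $I+V/2\preceq V$. Therefore $\|H_+\|^2+\|H_-\|^2\le\|H\|_Y^2\le1/4$, and $I\pm(Y+H)\succ0$. Furthermore,

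$$f(Y+H)-f(Y)=-2\log\det(I+H_+)-2\log\det(I-H_-).$$

Apply $-\log(1+u)\le-u+u^2$, valid for $|u|\le1/2$, to the eigenvalues. □

We shall take $O(n^2\log n)$ steps, and cannot afford to evaluate $\Gamma(V)$ at each of them. Let $\Pi$ be an orthogonal projector on $\mathcal S^n$, with complement $\Pi^\perp$. Let $U$ be a stored approximation of $V$. Define the *delayed residual* $R$ and the convex function $h$ by

$$R=Z-\Gamma(\Pi V+\Pi^\perp U),\qquad h(U)=\|\Pi^\perp(U-V_*)\|^2. \tag{3.2}$$

**Lemma 6.** We have

$$2\langle R,Z-Z_*\rangle\ge\|R\|^2+4\delta(Y)+h(V)-h(U). \tag{3.3}$$

If $U\succeq0$ and both $U$ and $V$ have trace at most $4\rho$, then $\|R\|\le15\rho$.

*Proof.* By (2.4) and $Z_*=\Gamma(V_*)$,

$$\|Z-Z_*-R\|^2\le\|\Pi(V-V_*)\|^2+h(U)=\|V-V_*\|^2-h(V)+h(U).$$

Expanding the left side and using (2.8) gives (3.3). The same inequality gives $\|R\|\le\|Z-Z_*\|+\|V-V_*\|+\|U-V_*\|$, and each term is at most $5\rho$. □

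The delay enters (3.3) only through $h(V)-h(U)$. These terms will telescope, so $R$ need not be close to the true residual.

Let $E_{ab}=(e_ae_b^{\rm T}+e_be_a^{\rm T})/2$, and put

$$w_{ab}=V_{aa}V_{bb}+R_{ab}^2,\qquad M=2500\rho^2. \tag{3.4}$$

Under the trace conditions of lemma 6, $\sum_{a,b}w_{ab}=(\mathrm{Tr}\,V)^2+\|R\|^2\le M$. A *coordinate step* draws the ordered pair $(a,b)$ with probability $w_{ab}/M$ and adds to $Y$ the matrix

$$H=-\frac{R_{ab}}{8w_{ab}}E_{ab}. \tag{3.5}$$

With the remaining probability the draw is empty and $H=0$.

**Theorem 7.** If $U\succeq0$ and both $U$ and $V$ have trace at most $4\rho$, a coordinate step preserves $-I\prec Y\prec I$, and

$$\mathbb E\,\Psi(Y+H)\le\Psi(Y)-\frac1{16M}\Big(\tfrac12\|R\|^2+4\delta(Y)+h(V)-h(U)\Big). \tag{3.6}$$

*Proof.* We have $\|E_{ab}\|_Y^2=(V_{aa}V_{bb}+V_{ab}^2)/2\le V_{aa}V_{bb}$. Hence every possible step satisfies

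$$\|H\|_Y\le\frac{|R_{ab}|\sqrt{V_{aa}V_{bb}}}{8w_{ab}}\le\frac1{16}.$$

Summing over the pairs gives $\mathbb EH=-R/(8M)$ and $\mathbb E\|H\|_Y^2\le\|R\|^2/(64M)$. Substitute these in (3.1) and use (3.3). □

When the trace of $V$ becomes too large, we take the *radial step* $H=-Y/(8\,\mathrm{Tr}\,V)$.

**Theorem 8.** If $\mathrm{Tr}\,V>4\rho$, a radial step preserves $-I\prec Y\prec I$ and reduces $\Psi$ by at least $1/32$.

*Proof.* From (2.5), $ZY=V-2I$. Also $\langle Z_*,Y\rangle\le\mathrm{Tr}\,V_*\le\rho$. Therefore

$$\langle Z-Z_*,Y\rangle\ge\mathrm{Tr}\,V-2n-\rho\ge\tfrac12\mathrm{Tr}\,V.$$

As $Y$ and $V$ commute, $\|Y\|_Y\le\|V\|\le\mathrm{Tr}\,V$, so $\|H\|_Y\le1/8$. By lemma 5 the change in $\Psi$ is at most $-1/16+2/64$. □

## 4. The centering procedure

We first choose $\Pi$. Put $t=\lceil n^{\omega/2-1}\rceil$.

**Lemma 9.** Suppose that $\mathrm{Tr}\,V\le4\rho$. In $O(n^4)$ operations one can find a matrix $Q$ with $r\le\min\{n,4\rho/t\}$ orthonormal columns such that, for $\Pi U=QQ^{\rm T}UQQ^{\rm T}$,

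$$h(V)\le8t\rho\,\delta(Y). \tag{4.1}$$

*Proof.* Start with no columns, and write $P=I-QQ^{\rm T}$. Attempt the Cholesky factorization of $tI-PVP$. A breakdown yields $v\ne0$ with $v^{\rm T}PVPv\ge t\|v\|^2$. Then $u=Pv/\|Pv\|$ satisfies $u^{\rm T}Vu\ge t$. Append $u$ to $Q$ and repeat. Each attempt costs $O(n^3)$ operations, and $rt\le\mathrm{Tr}\,V$ throughout.

At the end $PVP\preceq tI$. Equivalently $V^{1/2}PV^{1/2}\preceq tI$, that is, $P\preceq tV^{-1}$. For either matrix $\Delta$ of lemma 3,

$$\|\Pi^\perp\Delta\|^2=\|P\Delta\|^2+\|(I-P)\Delta P\|^2\le2\,\mathrm{Tr}(\Delta^2P)\le2t\rho\,\delta(Y).$$

The sum of these two matrices $\Delta$ is $V-V_*$, so (4.1) follows. □

Let $B=\lfloor M/(8t\rho)\rfloor$, which is at least $1$.

**Algorithm 10 (one pass).** The input is $Y_0$ with $\mathrm{Tr}\,V_0\le4\rho$.

*Step 1.* Choose $\Pi$ by lemma 9 at $Y_0$, and set $U=V_0$.

*Step 2.* For $j=0,\dots,17M-1$, perform the following round.

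- Take a coordinate step from $Y_j$, using the residual $R_j$ given by (3.2).
- Take radial steps while $\mathrm{Tr}\,V>4\rho$. Call the result $Y_{j+1}$.
- If $B$ divides $j+1$, set $U=(V_{j-B+1}+\dots+V_j)/B$.

*Step 3.* Return $Y_J$, where $J$ is drawn beforehand, independently and uniformly from $\{0,\dots,17M-1\}$.

Each run of radial steps is finite, by theorem 8 and $\Psi\ge0$. The hypotheses of theorem 7 hold at the start of every round.

**Lemma 11.** Let $\sigma$ be the number of radial steps in a pass. Then

$$\mathbb E\,\delta(Y_J)\le\tfrac12\delta(Y_0),\qquad \mathbb E\Big[\sigma+\frac1M\sum_j\|R_j\|^2\Big]\le66\,\delta(Y_0). \tag{4.2}$$

*Proof.* Let $U_j$ be the matrix $U$ used in round $j$. Divide the rounds into consecutive blocks of length $B$, the last possibly shorter. By convexity of $h$, the sum of $h(U_j)$ over any block after the first is at most the sum of $h(V_j)$ over the preceding block. Hence, by (4.1),

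$$\sum_j\big(h(U_j)-h(V_j)\big)\le Bh(V_0)\le M\delta(Y_0).$$

Sum theorems 7 and 8 over the rounds, multiply by $16M$, and use lemma 3. This gives

$$\mathbb E\Big[\frac M2\sigma+\sum_j\Big(\tfrac12\|R_j\|^2+4\delta(Y_j)\Big)\Big]\le16M\Psi(Y_0)+M\delta(Y_0)\le33M\delta(Y_0).$$

There are $17M$ rounds, so both claims follow. □

Next we implement a round without forming $R$. At the start of a pass we compute the $r^2$ matrices $\Gamma_{ij}=\Gamma(QE_{ij}Q^{\rm T})-\Gamma(0)$, where $E_{ij}$ now has order $r$. Then

$$R=Z-\Gamma(\Pi^\perp U)-\sum_{i,j=1}^r(Q^{\rm T}VQ)_{ij}\,\Gamma_{ij}. \tag{4.3}$$

The term $\Gamma(\Pi^\perp U)$ is recomputed only when $U$ changes.

Set $\kappa=\lceil\log_2(4096\rho^5)\rceil$ and $p=\lceil24\log(272(n+1)\kappa M)\rceil$. Both are $O(\log n)$. A *sketch* consists of vectors $g_1,\dots,g_p\in\{\pm1\}^n$ and matrices $G_1,\dots,G_p\in\{\pm1\}^{n\times n}$, with independent uniform entries. Put

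$$\nu_a=\frac2p\sum_{c=1}^p(Rg_c)_a^2,\qquad \nu=\frac6p\sum_{c=1}^p\langle G_c,R\rangle^2.$$

Call the sketch *accurate at $R$* if

$$\|Re_a\|^2\le\nu_a\le3\|Re_a\|^2\ \ (1\le a\le n),\qquad 3\|R\|^2\le\nu\le9\|R\|^2. \tag{4.4}$$

We use the following bound of Achlioptas [1]. For a fixed vector $v$, the mean of $(g^{\rm T}v)^2$ over $p$ independent sign vectors $g$ lies in $[\frac12\|v\|^2,\frac32\|v\|^2]$ with probability at least $1-2e^{-p/24}$. Thus the sketch is accurate at all members of any fixed list of $17M\kappa$ matrices with probability at least $7/8$.

The pair $(a,b)$ is drawn through two mutually exclusive branches.

1. With probability $(\mathrm{Tr}\,V)^2/M$, draw $a$ and $b$ independently, with probabilities proportional to the diagonal of $V$.
2. With probability $\nu/M$, perform a *scan*. Compute all $\nu_a$ and choose $a$ with probability $\nu_a/\nu$. Then compute row $a$ of $R$ and choose $b$ with probability $R_{ab}^2/\nu_a$.

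Any unused probability gives an empty draw. If the probabilities at some stage add up to more than one, the sampler reports failure. Under (4.4) this cannot happen, since $\|Re_a\|^2\le\nu_a$, $\sum_a\nu_a\le\nu$ and $(\mathrm{Tr}\,V)^2+\nu\le2041\rho^2\le M$. In that case $(a,b)$ has probability exactly $w_{ab}/M$.

**Algorithm 12 (centering).**

*Step 1.* Draw a new sketch and set $Y=0$.

*Step 2.* Perform $\kappa$ successive passes with this sampler. Return to step 1 if the sampler fails, or if the total number of scans and radial steps since step 1 exceeds $10^4\rho$.

*Step 3.* If (2.10) holds, output $Y$ and the triple of lemma 4. Otherwise return to step 1.

**Theorem 13.** Under (2.6), each attempt of algorithm 12 succeeds with probability at least $1/2$. An attempt requires at most

- $O(\log n)$ batches of $O(n^{4-\omega})$ evaluations of $\Gamma$, where all arguments in a batch are known together;
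- $O(n^{\omega/2}\log n)$ further evaluations of $\Gamma$, made one at a time;
- $O(n^4\log^2n)$ other operations.

*Proof.* First ignore the limit $10^4\rho$. A *history* is a sequence of indices $J$ and of drawn pairs or empty draws. It determines all iterates and residuals. Call the process *ideal* if it draws directly with the probabilities $w_{ab}/M$, without a sketch.

In the ideal process, lemma 11 and $\delta(0)\le\rho$ show that the final point has $\mathbb E\,\delta\le2^{-\kappa}\rho$. By Markov's inequality and lemma 4, it violates (2.10) with probability at most $1/8$. Also, the second expectation in (4.2), summed over all passes, is at most $132\rho$.

Now fix a sketch. Any complete or partial history along which this sketch is accurate has the same probability in the actual process as in the ideal one. The ideal probabilities do not depend on the sketch. Averaging over sketches therefore gives three facts.

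- The actual attempt is accurate throughout with probability at least $7/8$, because each fixed history contains $17M\kappa$ residuals.
- It is accurate throughout and violates (2.10) with probability at most $1/8$.
- The expected number of scans and radial steps before the first inaccurate round is at most $9\cdot132\rho$, because an accurate round has a scan with probability at most $9\|R\|^2/M$.

The last number exceeds $10^4\rho$ with probability less than $1/8$. So the attempt succeeds, within the limit, with probability at least $5/8$.

We turn to the cost. A pass needs one batch of $r^2+1=O(n^{4-\omega})$ evaluations. It uses $O(M/B)=O(n^{\omega/2})$ values of $U$. Each value needs one evaluation of $\Gamma$, and $O(n^\omega)$ operations to form $\Pi^\perp U$. To keep the latter work within $O(n^4)$ for every $\omega$, we maintain $\Pi^\perp V$ and average it directly, as described next.

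A coordinate step changes $Y$ by a matrix of rank at most two. The Sherman–Morrison–Woodbury formula gives the changes of $X$ and $S$ in factored form, each of rank at most two. Thus $V$, $Z$, $Q^{\rm T}VQ$, $\Pi^\perp V$ and the running sum for $\Pi^\perp U$ are updated in $O(n^2)$ operations. After a radial step, $O(n^3)$ operations suffice.

In each pass we tabulate $\Gamma_{ij}g_c$ and $\langle G_c,\Gamma_{ij}\rangle$ in $O(pn^4)$ operations. By (4.3), an entry of $R$ then costs $O(n^2)$ operations, $\nu$ costs $O(pn^2)$, and a scan costs $O(pn^3)$. Including lemma 9, the total is

$$O(\kappa pn^4+\kappa Mpn^2+\rho pn^3)=O(n^4\log^2n).\qquad\square$$

## 5. The long-step predictor–corrector algorithm

We return to the original variables. The predictor moves the target, and algorithm 12 is the corrector. As the starting point may be far from the central path, we first replace $C$ by $C+\zeta D$, where $D$ makes the start central at $\zeta=1$. We drive $\zeta$ to zero and then halve $\mu$ repeatedly.

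**Algorithm 14.**

*Step 1.* Find $\mu_0\in[\lambda_{\max}(\hat X\hat S),2\lambda_{\max}(\hat X\hat S)]$ and put $D=\mu_0\hat X^{-1}-\hat S\succeq0$. Set $(X_0,y_0,S_0)=(\hat X,\hat y,\hat S+D)$, $W_0=\hat X$, $\zeta_0=1$ and $k=0$.

*Step 2.* If $\zeta_k=0$ and $\langle X_k,S_k\rangle\le\varepsilon$, output $(X_k,y_k,S_k)$.

*Step 3.* Set

$$(\mu_{k+1},\zeta_{k+1})=\begin{cases}(\mu_k/2,\,0)&\text{if }\zeta_k=0,\\(\mu_k,\,0)&\text{if }\zeta_k>0\text{ and }\zeta_kD\prec\hat S,\\(\mu_k,\,\zeta_k/2)&\text{otherwise.}\end{cases}$$

*Step 4.* Factor $W_k=FF^{\rm T}$. Run algorithm 12 with this $F$, with $\mu=\mu_{k+1}$, and with cost matrix $C+\zeta_{k+1}D$. Let $Y$ and $(X^+,y^+,S^+)$ be its output, and let $X$ correspond to $Y$ by (2.5).

*Step 5.* Set $W_{k+1}=FXF^{\rm T}$ and

$$(X_{k+1},y_{k+1},S_{k+1})=(FX^+F^{\rm T},\ \mu y^+,\ \mu F^{-\rm T}S^+F^{-1}).$$

Increase $k$ by one and repeat from step 2.

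The number $\mu_0$ is found by halving from $2\langle\hat X,\hat S\rangle$, with $O(\log n)$ Cholesky tests of $\mu\hat X^{-1}\succ\hat S$. The central point sought in step 4 exists, since $(\hat X,\hat y,\hat S+\zeta D)$ is strictly feasible for the cost $C+\zeta D$.

**Lemma 15.** Every call in step 4 satisfies (2.6). Each triple $(X_k,y_k,S_k)$ is strictly feasible for the cost $C+\zeta_kD$, and

$$X_k\succeq\tfrac12W_k,\qquad S_k\succeq\tfrac12\mu_kW_k^{-1},\qquad\langle X_k,S_k\rangle\le2n\mu_k. \tag{5.1}$$

*Proof.* Feasibility and (5.1) hold for $k=0$, and lemma 4 gives them after each call. It remains to deduce (2.6).

Write $\mu=\mu_{k+1}$ and $\zeta=\zeta_{k+1}$. Let $(X_c,S_c)$ be the new central point in the original variables, and put $\chi=\langle X_c,S_k\rangle+\langle X_k,S_c\rangle$. By (5.1) and $\mu\le\mu_k$,

$$\mathrm{Tr}\,V_*=\langle X_c,W_k^{-1}\rangle+\mu^{-1}\langle W_k,S_c\rangle\le2\chi/\mu.$$

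It suffices to show that $\chi\le5n\mu$. The triple $(X_k,y_k,S_k-(\zeta_k-\zeta)D)$ satisfies (1.2) for the new cost. So (2.1) and $\langle X_k,D\rangle\ge0$ give

$$\chi\le n\mu+2n\mu_k+(\zeta_k-\zeta)\langle X_c,D\rangle. \tag{5.2}$$

If $\zeta_k=0$, the right side equals $5n\mu$. Otherwise $\mu=\mu_k=\mu_0$, and step 3 ensures that $(\zeta_k-\zeta)D\preceq\hat S+\zeta D$. Applying (2.1) to $(X_c,S_c)$ and $(\hat X,\hat S+\zeta D)$, we get

$$(\zeta_k-\zeta)\langle X_c,D\rangle\le\langle X_c,\hat S+\zeta D\rangle\le n\mu+\langle\hat X,\hat S+\zeta D\rangle\le2n\mu.$$

Again (5.2) gives $\chi\le5n\mu$. □

**Theorem 16.** Let assumptions 1 and 2 hold, let $0<\varepsilon\le\langle\hat X,\hat S\rangle$, and let $L$ be given by (1.3). In exact arithmetic, with probability one, algorithm 14 stops after at most $L$ iterations at a strictly feasible triple with gap at most $\varepsilon$. In expectation, an iteration uses $O(n^2\log n)$ evaluations of $\varphi,\mathcal A,\mathcal A^*$ and $\widetilde O(n^{2+\omega})$ other operations. The expected total cost is $\widetilde O(n^2(\tau+n^\omega)L)$.

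*Proof.* We have $D\prec\mu_0\hat X^{-1}\preceq2\mathcal K\hat S$. Hence $\zeta$ is zero after at most $\log_2\mathcal K+3$ iterations. After $j$ further iterations, (5.1) bounds the gap by

$$2n\mu_02^{-j}\le4\mathcal K\langle\hat X,\hat S\rangle2^{-j}.$$

This is at most $\varepsilon$ for some $j\le\log_2(\mathcal K\langle\hat X,\hat S\rangle/\varepsilon)+3$, which proves the iteration bound.

By lemma 15 and theorem 13, an iteration makes at most two attempts in expectation. Theorem 20 below performs all evaluations of $\Gamma$ in an attempt with $O(n^2\log n)$ evaluations of $\varphi,\mathcal A,\mathcal A^*$ and $\widetilde O(n^{2+\omega})$ other operations. The remaining work is $O(n^4\log^2n)$ per attempt. □

The following linear example has up to $\Theta(n^2)$ constraints.

**Corollary 17.** For $0<\varepsilon\le1$, the Lovász number of any graph on $n$ vertices can be found within $\varepsilon$ in $\widetilde O(n^{2+\omega}\log(2/\varepsilon))$ expected exact arithmetic operations.

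*Proof.* Let $e$ be the all-ones vector. The Lovász number is the maximum of $\langle ee^{\rm T},X\rangle$ over $X\succeq0$ with $\mathrm{Tr}\,X=1$ and $X_{ab}=0$ on the edges. Here $C=-ee^{\rm T}$, $\varphi=0$ and $\tau=O(n^2)$. The start $\hat X=I/n$, $\hat S=2nI-ee^{\rm T}$ has $\mathcal K=2$ and gap $2n-1$. □

## 6. Solving the linear systems

An evaluation of $\Gamma$ is a solve with $\mathcal N$, which is fixed during an iteration. In orthonormal coordinates $\mathcal N$ is symmetric, of order $d=n(n+1)/2+m\le n(n+1)$. A product with $\mathcal N$ takes one evaluation of each of $\varphi,\mathcal A,\mathcal A^*$ and $O(n^\omega)$ other operations. Since $\mathcal N^{-1}=\mathcal N(\mathcal N^2)^{-1}$, it suffices to solve systems with the positive definite matrix $\mathcal N^2$.

Choose a block size $s\le n^2$ and let $k=\lceil d/s\rceil$, so that $ks=O(n^2)$. Extend $\mathcal N^2$ by an identity block to a matrix $\Phi$ of order $ks$. Define

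$$\Lambda=\mathrm{diag}(\lambda_1I_s,\dots,\lambda_kI_s),\qquad \Omega=(\gamma_1I_s,\dots,\gamma_kI_s)^{\rm T},$$

$$K=\big[\Omega,\ \Lambda\Phi\Omega,\ \dots,\ (\Lambda\Phi)^{k-1}\Omega\big]. \tag{6.1}$$

The next lemma is a variant of the block projection theorem in [5].

**Lemma 18.** If $\Phi\succ0$ and the $\lambda_i,\gamma_i$ are independent and uniform on $[0,1]$, then $K$ is nonsingular with probability one.

*Proof.* We show by induction on $k$ that $\det K$ is a nonzero polynomial in these variables. For $k=1$ it is $\gamma_1^s$.

For $k>1$ set $\lambda_k=0$. The last block row of $K$ becomes $(\gamma_kI_s,0,\dots,0)$. Thus $\det K=\pm\gamma_k^s\det K''$, where $K''$ omits the last block row and the first block column. At $\gamma_k=0$ we have $K''=\Lambda'\Phi'K'$. Here $\Lambda'$ and $\Phi'\succ0$ are the leading submatrices of order $(k-1)s$, and $K'$ is the matrix (6.1) built from them. By induction $\det K''$ is a nonzero polynomial, and hence so is $\det K$. □

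Consequently, with probability one,

$$\Phi^{-1}=K\mathcal H^{-1}K^{\rm T},\qquad \mathcal H=K^{\rm T}\Phi K=\big(\Omega^{\rm T}\Phi(\Lambda\Phi)^{i+j}\Omega\big)_{i,j=0}^{k-1}. \tag{6.2}$$

The matrix $\mathcal H$ is positive definite and block Hankel. We quote the following result. It combines the inversion formula of [12] with the algorithm of [7] and fast polynomial multiplication [4]; see [5] for this use of them.

**Lemma 19.** Let $\mathcal H$ be a positive definite block Hankel matrix with $k\times k$ blocks of order $s$. Up to factors polylogarithmic in $ks$, one can compute in $O(ks^\omega)$ operations a representation $\mathcal H^{-1}=T_1T_2-T_3T_4$ with block Toeplitz or block Hankel factors. Up to the same factors, it applies $\mathcal H^{-1}$ to one vector in $O(ks^2)$ operations, and to $s$ vectors together in $O(ks^\omega)$ operations.

The $2k-1$ distinct blocks of $\mathcal H$ are obtained from $O(ks)$ products of $\Phi$ with a vector. We never store $K$. Instead $K^{\rm T}$ is applied by repeated multiplication, and $K$ by Horner's rule. Each takes $O(k)$ products with $\Phi$. Every accompanying product with $\Lambda$, $\Omega$ or $\Omega^{\rm T}$ costs $O(n^2)$ operations, which we include in the cost of a product with $\mathcal N$. The costs are therefore as follows.

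| Task | Products with $\mathcal N$ | Other operations |
|---|---|---|
| Preparing (6.2) | $O(n^2)$ | $\widetilde O(n^2s^{\omega-1})$ |
| $s$ solves, one at a time | $O(n^2)$ | $\widetilde O(n^2s^2)$ |
| $s$ solves in one batch | $O(n^2)$ | $\widetilde O(n^2s^{\omega-1})$ |

We prepare (6.2) twice in each iteration, with block sizes $s_1=\lceil n^{\omega/2}\rceil$ and $s_2=\lceil n^{4-\omega}\rceil$. The first representation serves the single evaluations of theorem 13, and the second serves the batches.

**Theorem 20.** With probability one, each of the following tasks is performed exactly with $O(n^2)$ evaluations of $\varphi,\mathcal A,\mathcal A^*$ and $\widetilde O(n^{2+\omega})$ other operations:

1. preparing the two representations;
2. evaluating $\Gamma$ at $s_1$ arguments chosen one after another;
3. evaluating $\Gamma$ at $s_2$ arguments known together.

*Proof.* The $O(n^2)$ products with $\mathcal N$ fit within these bounds. For the last column of the table, $\omega\le3$ gives $s_1^{\omega-1}\le s_1^2=O(n^\omega)$. Finally $s_2^{\omega-1}=O(n^\omega)$, because

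$$(4-\omega)(\omega-1)=\omega-(\omega-2)^2\le\omega.\qquad\square$$

This completes the proof of theorem 16.

## References

[1] D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, J. Comput. System Sci. 66 (2003) 671–687.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More asymmetry yields faster matrix multiplication, in: *Proc. SODA* (2025).

[3] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, in: *Proc. STOC* (2021).

[4] D.G. Cantor and E. Kaltofen, On fast multiplication of polynomials over arbitrary algebras, Acta Informatica 28 (1991) 693–701.

[5] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard, Faster inversion and other black box matrix computations using efficient block projections, in: *Proc. ISSAC* (2007) 143–150.

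[6] M. Ghadiri, R. Peng and S.S. Vempala, Faster $p$-norm regression using sparsity, arXiv:2109.11537 (2021).

[7] P. Giorgi, C.-P. Jeannerod and G. Villard, On the complexity of polynomial matrix computations, in: *Proc. ISSAC* (2003) 135–142.

[8] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, Solving SDP faster: a robust IPM framework and efficient implementation, in: *Proc. FOCS* (2022).

[9] H. Jiang, T. Kathuria, Y.T. Lee, S. Padmanabhan and Z. Song, A faster interior point method for semidefinite programming, in: *Proc. FOCS* (2020).

[10] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).

[11] M. Kojima, S. Shindoh and S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, SIAM J. Optim. 7 (1997) 86–125.

[12] G. Labahn, D.K. Choi and S. Cabay, The inverses of block Hankel and block Toeplitz matrices, SIAM J. Comput. 19 (1990) 98–123.

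[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[14] J.-W. Nie and Y.-X. Yuan, A predictor–corrector algorithm for QSDP combining Dikin-type and Newton centering steps, Ann. Oper. Res. 103 (2001) 115–133.

[15] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math (2026).

[16] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757 (2026).

[17] Z. Song and R. Zhang, Semidefinite programming faster than $n^{3.5}$, arXiv:2612.33657 (2026).

[18] K.-C. Toh, An inexact primal–dual path following algorithm for convex quadratic SDP, Math. Programming 112 (2008) 221–254.
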